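# IS THE STABLE REGION STABLE? INTERACTION-AWARE SHARPNESS WITHOUT THE QUADRATIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a quadratic loss, the interaction-aware sharpness (IAS) of Lee & Jang (2023) divides the parameter space into a stable region, where the expected loss does not increase, and an unstable region. We ask what this division guarantees for other losses: must training converge if the unstable region is empty? Suppose that the full-batch IAS is at most $\beta$, while the top Hessian eigenvalue is unrestricted. For convex losses, gradient descent (GD) converges at every learning rate $\eta<2/\beta$. However, monotone descent is guaranteed exactly up to $\kappa/\beta$, for an explicit constant $1\le\kappa<1.063$, and the worst loss spike has relative height $\Theta(1/(2-\eta\beta))$. If the Hessian eigenvalues are only bounded below by $-\alpha$, the convergence threshold is $2/(\beta+\Theta(\alpha))$. For stochastic gradient descent (SGD) the answer is negative. The largest safe learning rate is smaller than predicted by exactly one factor of the concentration measure of the batch gradient.

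## 1 INTRODUCTION

Neural networks are often trained with the sharpness, the top Hessian eigenvalue, above $2/\eta$ (Cohen et al., 2021). Lee & Jang (2023) observed that this edge of stability is located more precisely by the curvature in the directions of the batch gradients, which they call the IAS. They used it to define stable and unstable regions, and to derive the Linear and Saturation Scaling Rule (LSSR) between batch size and learning rate.

Their theorems concern quadratic losses, while their experiments show that the loss at the edge is far from quadratic. It is therefore unclear what the stable region guarantees. Once the iterate starts to move, the gradient turns. The IAS at the next point then measures a new direction, and the curvature along the step can be arbitrarily large. The usual proof of the descent lemma fails even if *every* point is stable.

In this paper we determine what an IAS bound implies. We first replace the Taylor expansion by a one-step inequality for a smoothed loss, which needs no upper bound on the Hessian (Section 4.1). It shows that the interaction-aware edge is the exact convergence threshold of GD on convex losses. Negative curvature lowers this threshold (Section 4.2). We then compute the exact worst-case change of the loss itself, and find that large spikes can occur without any unstable point (Section 4.3).

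For SGD, an empty unstable region does not imply convergence. We find the exact size of the failure and give two conditions that do suffice, one of which yields LSSR (Section 5).

## 2 INTERACTION-AWARE SHARPNESS AND THE SMOOTHED LOSS

Let $L=\frac1n\sum_i\ell_i$, where $\ell_i\in C^2(\mathbb R^m)$ and $L^*=\inf L>-\infty$. Write $H=\nabla^2L$ and $L_t=L(\theta_t)$. SGD is the iteration $\theta_{t+1}=\theta_t-\eta g_\xi(\theta_t)$. Here $g_\xi$ and $H_\xi$ denote the gradient and Hessian of a uniformly random batch of size $b$, drawn afresh at each step. Following Lee & Jang, put $S_b=\mathbb E_\xi[g_\xi g_\xi^\top]$, $S_n=\nabla L\nabla L^\top$, and

$$\|H\|_{S_b}=\frac{\operatorname{tr}(HS_b)}{\operatorname{tr}(S_b)},\qquad \rho_b=\frac{\operatorname{tr}(S_n)}{\operatorname{tr}(S_b)},\qquad \mathbb U_\eta=\Big\{\theta:\operatorname{tr}(HS_b)>\frac2\eta\operatorname{tr}(S_n)\Big\}.$$

These are the IAS, the concentration measure and the unstable region. Bounds on a ratio are imposed wherever its denominator is nonzero.

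**Definition 1** (losses with bounded IAS)**.** For $\alpha\ge0$ and $\beta>0$, the class $\mathcal F(\alpha,\beta)$ consists of the losses, in any dimension, with $H\succeq-\alpha I$ and $\|H\|_{S_n}\le\beta$ everywhere.

For GD, the second condition says that $\mathbb U_{2/\beta}$ is empty. It does not bound the sharpness. Lemma 9 gives losses in $\mathcal F(0,1)$ with arbitrarily large sharpness at a point where $\|\nabla L\|=2$.

**Definition 2** (smoothed loss)**.** Let $H\succeq-\alpha I$, $\lambda>0$ and $\alpha\lambda<1$. The Moreau envelope of $L$ is

$$M(\theta)=\min_z\Big\{L(z)+\frac{\|\theta-z\|^2}{2\lambda}\Big\}.$$

Let $z(\theta)$ be the unique minimizer. We write $\bar\beta(\theta)$ for the mean of $\|H\|_{S_n}$ over the segment from $z(\theta)$ to $\theta$.

## 3 RELATED WORK

The exact worst-case behavior of GD is known for convex and weakly convex losses with a bounded Hessian (Rotaru et al., 2024). Generalized smoothness allows the bound to grow with $\|\nabla L\|$, but still controls every direction (Li et al., 2023). Directional smoothness and step-averaged curvature control the fixed direction of a step along its whole length (Ahn et al., 2022; Mishkin et al., 2024; Litman, 2026). A pointwise IAS bound does not directly supply that control.

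A larger convex class, defined by a quadratic upper bound around the minimizers, was analyzed by Goujaud et al. (2022). In that class the last iterate of constant-step GD has no vanishing worst-case bound, and no first-order method beats the rate $1/T$. We show that both obstructions disappear under an IAS bound.

For SGD, the exact mean-square threshold of the linearized dynamics is due to Mulayoff & Michaeli (2024). Andreyev & Beneventano (2024) argue that the edge is better described by batch sharpness, which pairs each batch gradient with its own Hessian. Section 5 separates the two pairings on non-quadratic losses. A lower bound on $\rho_b$ is the strong growth condition, studied for smooth losses by Vaswani et al. (2019).

We borrow two techniques. The Moreau envelope was used as a Lyapunov function for subgradient steps by Davis & Drusvyatskiy (2019). Building worst-case losses from their convex conjugates is standard in performance estimation (Taylor et al., 2017). We also note that $\|H\|_{S_n}$ is the normalized infinity Laplacian of $L$. Its regularity theory (Aronsson, 1984; Crasta & Fragalà, 2016) is related to the remark in Appendix B.3.

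## 4 GRADIENT DESCENT IN THE STABLE REGION

### 4.1 A ONE-STEP INEQUALITY WITHOUT A TAYLOR REMAINDER

The expansion behind the unstable region, equation (7) of Lee & Jang, has an uncontrolled third-order remainder. Smoothing the loss removes it.

**Theorem 1.** *Let $H\succeq-\alpha I$, and put $\varepsilon_\lambda=\alpha+\frac1{\lambda(1-\alpha\lambda)}$. For every learning rate and batch size, if $\nabla L(\theta_t)\neq0$, then*

$$\mathbb E_\xi[M(\theta_{t+1})]-M(\theta_t)\le\frac\eta\lambda\operatorname{tr}(S_n)\left[\frac{\eta}{2\rho_b}-\frac1{\bar\beta(\theta_t)+\varepsilon_\lambda}\right].\tag{1}$$

Appendix B.1 contains the proof. The choice $\lambda=1/(2\alpha)$ gives $\varepsilon_\lambda=5\alpha$. For a convex loss, $\varepsilon_\lambda=1/\lambda$ can be made arbitrarily small.

Theorem 1 assumes no bound on the IAS, so it also applies to trajectories at the edge of stability. Since $M\ge L^*$, summing (1) shows that every GD trajectory satisfies

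$$\sum_t\|\nabla L(\theta_t)\|^2<\infty\qquad\text{or}\qquad\limsup_{t\to\infty}\bar\beta(\theta_t)\ge\frac2\eta-\varepsilon_\lambda.$$

Thus a sustained oscillation forces the IAS up to the edge, within $\varepsilon_\lambda$. A large top eigenvalue alone cannot sustain it.

### 4.2 THE CONVERGENCE THRESHOLD

Let $\eta^*(\alpha,\beta)$ be the infimum of the learning rates at which GD fails to achieve $\nabla L(\theta_t)\to0$, for some $L\in\mathcal F(\alpha,\beta)$ and some $\theta_0$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $\alpha\ge0$ and $\beta>0$,*

$$\frac2{\beta+5\alpha}\le\eta^*(\alpha,\beta)\le\frac2{\beta+c_0\alpha}.$$

*If $\eta<2/(\beta+5\alpha)$, then $\sum_t\|\nabla L(\theta_t)\|^2\le C(L_0-L^*)$, where $C$ depends only on $\alpha,\beta,\eta$.*

See Appendix B.2. For convex losses the threshold is exactly $2/\beta$, as the quadratic model predicts. The dependence on $\alpha$ has no classical counterpart: under $H\preceq\beta I$, the threshold is $2/\beta$ however negative the other eigenvalues are.

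### 4.3 LOSS SPIKES WITHOUT UNSTABLE POINTS

The quadratic model also predicts monotone descent up to $2/\beta$. This prediction fails. For $a+c>0$ and $s>0$, define

$$D(a,c)=\int_{-a}^c\frac{(c-x)x^2}{1+x^2}\,dx,\qquad \Phi(s)=\sup_{a+c>0}\frac{s(ac-1)-D(a,c)}{1+a^2},$$

and let $\kappa=\inf\{D(a,c)/(ac-1):a,c>0,\ ac>1\}$.

**Theorem 3.** *Over all $L\in\mathcal F(0,\beta)$ and all noncritical $\theta$,*

$$\sup\frac{L(\theta-\eta\nabla L(\theta))-L(\theta)}{\|\nabla L(\theta)\|^2}=\frac{\Phi(\eta\beta)}\beta.\tag{2}$$

*Consequently:*

*(i) GD satisfies $L_{t+1}\le L_t-\eta\big(1-\frac{3\beta\eta}2\big)\|\nabla L(\theta_t)\|^2$, and the constant $3$ cannot be lowered.*

*(ii) GD never increases any loss in the class if and only if $\eta\beta\le\kappa$. Moreover, $1\le\kappa<1.063$.*

Appendix B.3 gives the proof. Between $\kappa/\beta$ and $2/\beta$, the loss can rise while the smoothed loss keeps falling. The next theorem determines how far it can rise.

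**Theorem 4.** *Let $L\in\mathcal F(0,\beta)$ and $s=\eta\beta<2$. For all $t\ge t_0$, GD satisfies*

$$L_t-L^*\le\frac2{2-s}\,(L_{t_0}-L^*).\tag{3}$$

*For every $s\in(0,2)$, this factor is optimal up to an absolute constant. If $\theta^*$ is a minimizer, then also*

$$L_T-L^*\le\frac{2\|\theta_0-\theta^*\|^2}{\eta(2-s)^2(T+1)}.\tag{4}$$

See Appendix B.4. Large spikes followed by convergence can therefore occur on a convex loss whose unstable region is empty.

**Remark** (acceleration)**.** Nesterov's analysis uses only convexity and the inequality $L(\theta-\eta\nabla L)\le L(\theta)-\frac\eta2\|\nabla L\|^2$ (Mishkin et al., 2024, Section 3.1). Theorem 3(i) gives this inequality at $\eta=1/(3\beta)$. The rate $O(1/T^2)$ thus holds for every loss in $\mathcal F(0,\beta)$ that has a minimizer.

## 5 MINI-BATCH SGD AND THE SCALING RULE

The GD condition $\|H\|_{S_n}<2/\eta$ has three natural extensions to mini-batches:

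$$\|H\|_{S_n}<\frac{2\rho_b}\eta,\qquad B_b:=\frac{\mathbb E_\xi[g_\xi^\top H_\xi g_\xi]}{\operatorname{tr}(S_b)}<\frac2\eta,\qquad \|H\|_{S_b}<\frac{2\rho_b}\eta.$$

The second uses a ratio-of-expectations form of batch sharpness. The third is the condition of Lee & Jang. Uniform versions of the first two give guarantees beyond quadratics.

**Theorem 5.** *(i) Let $L\in\mathcal F(\alpha,\beta)$, and let $\rho_b\ge\rho>0$ everywhere. If $\eta<2\rho/(\beta+5\alpha)$, then $\sum_t\mathbb E\|\nabla L(\theta_t)\|^2<\infty$. If also $\alpha=0$, then (3) and (4) hold for the expected loss, with $s=\eta\beta/\rho$.*

*(ii) Let every $\ell_i$ be convex, let $\theta^*$ minimize $L$, and let $B_b\le\beta$ everywhere. If $\eta<2/\beta$, then*

$$\frac1T\sum_{t<T}(\mathbb EL_t-L^*)\le\frac{2\|\theta_0-\theta^*\|^2}{\eta(2-\eta\beta)T}+\frac{8\eta\operatorname{tr}(S_b(\theta^*))}{(2-\eta\beta)^2}.$$

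The proof is in Appendix B.4. Suppose that $\rho_1\ge r$ everywhere. By equation (17) of Lee & Jang, part (i) applies with

$$\rho=\Big(\frac{\gamma_{n,b}}{br}+1-\frac{\gamma_{n,b}}b\Big)^{-1},$$

where $\gamma_{n,b}=\frac{n-b}{n-1}$ without replacement and $\gamma_{n,b}=1$ with replacement. The guaranteed learning rate therefore follows LSSR exactly, with the *full-batch* IAS as the curvature.

Now consider the third condition. Suppose that $L$ is convex, $\rho_b\ge\rho$, and $\mathbb U_{\eta_0}$ is empty. On a quadratic, the expected loss cannot increase for any $\eta\le\eta_0$. In general, $S_b\succeq S_n$ gives $L\in\mathcal F(0,2/\eta_0)$, so Theorem 5 guarantees convergence for $\eta<\rho\eta_0$. This extra factor $\rho$ is necessary.

**Theorem 6.** *Let $b=1$ and $\eta_0>0$.*

*(i) For every $\rho\in(0,1)$ and $\eta>\rho\eta_0$, there is a two-sample problem with convex $L$, $\rho_1\ge\rho$ and $\mathbb U_{\eta_0}=\emptyset$, and an initial point from which $L_t\to\infty$ on every sample path.*

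*(ii) For every $\eta>0$, there is a one-dimensional problem with $\mathbb U_{\eta_0}=\emptyset$, whose sample losses are convex and share a minimizer, and an initial point from which $\mathbb EL_t\to\infty$.*

Appendix B.5 gives the constructions.

## 6 CONCLUSION

For GD on convex losses, the interaction-aware edge is the exact threshold for convergence, but monotone descent ends at about half of that learning rate. For SGD, the batch IAS overestimates the worst-case safe learning rate by the factor $1/\rho$.

Theorems 2–5 assume global curvature bounds, and we do not claim that neural networks satisfy them. We have not determined the best coefficient of $\alpha$ in Theorem 2. We also leave open whether the divergence in Theorem 6(ii) can be almost sure.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $p,q$ | values of $\nabla L$ |
| $u=\nabla L/\lVert\nabla L\rVert$ | gradient direction; the full-batch IAS is $u^\top Hu$ |
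| $\zeta$ | a fixed smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and $0$ outside $(-2,2)$ |
| $C,\ C_\tau$ | an absolute constant, and a constant depending only on $\tau$ |

Multiplying the loss by a constant and dividing $\eta$ by it leaves the iterates unchanged. We use this rescaling freely.

## B PROOFS AND REMARKS

### B.1 PROOF OF THEOREM 1

An IAS bound does not control how fast the gradient turns, but it does control the growth of its length.

**Lemma 7.** *Let $H_\xi\succeq-\alpha I$ for every batch, and put $N=\sqrt{\operatorname{tr}(S_b)}$ and $v=\theta-z$. Suppose that $\alpha\langle\nabla L,v\rangle\ge0$ on the segment $[z,\theta]$. Let $\bar B$ be the mean of $B_b$ over this segment, with $B_b=0$ where $N=0$. Then*

$$N(\theta)\le N(z)+\sqrt{(\bar B+\alpha)Q},\qquad Q=\langle\nabla L(\theta)-\nabla L(z),v\rangle+\alpha\|v\|^2.$$

*For the full batch, $N=\|\nabla L\|$ and $B_b=\|H\|_{S_n}$.*

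*Proof.* The function $r\mapsto N(z+rv)$ is Lipschitz on $[0,1]$, and its derivative $N'$ vanishes almost everywhere on $\{N=0\}$. Elsewhere, Cauchy–Schwarz for the positive semidefinite matrices $H_\xi+\alpha I$ gives

$$NN'=\mathbb E_\xi[g_\xi^\top(H_\xi+\alpha I)v]-\alpha\langle\nabla L,v\rangle\le N\sqrt{B_b+\alpha}\,\sqrt{v^\top(H+\alpha I)v}.$$

Divide by $N$, integrate, and apply Cauchy–Schwarz again. The integral of $v^\top(H+\alpha I)v$ is $Q$. ∎

*Proof of Theorem 1.* Write $\theta=\theta_t$, $z=z(\theta)$, $p=\nabla L(\theta)$ and $q=\nabla L(z)$. Optimality of $z$ gives $v=\theta-z=\lambda q$. Since $p\ne0$, also $q\neq0$. For $r\in[0,1]$,

$$\langle\nabla L(z+rv),v\rangle\ge\lambda(1-\alpha\lambda r)\|q\|^2>0.$$

Hence $\bar\beta$ is well defined, and Lemma 7 applies to the full batch. With $\mu=\lambda(1-\alpha\lambda)$, we have $Q=\langle p,v\rangle-\mu\|q\|^2$. Therefore

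$$\|p\|^2\le\Big(\|q\|+\sqrt{(\bar\beta+\alpha)Q}\Big)^2\le\Big(\frac1\mu+\bar\beta+\alpha\Big)(\mu\|q\|^2+Q)=(\bar\beta+\varepsilon_\lambda)\langle p,v\rangle.$$

Using the same $z$ as a candidate in the definition of $M(\theta-\eta g_\xi)$ gives

$$\mathbb E_\xi M(\theta-\eta g_\xi)\le M(\theta)-\frac\eta\lambda\langle p,v\rangle+\frac{\eta^2}{2\lambda}\operatorname{tr}(S_b).$$

The last two displays imply (1). ∎

### B.2 PROOF OF THEOREM 2

**Convergence.** We treat SGD with $\rho_b\ge\rho$ and $\eta<2\rho/(\beta+5\alpha)$. GD is the case $\rho=1$. Take $\lambda=1/(2\alpha)$ if $\alpha>0$, and take $\lambda$ large if $\alpha=0$, so that

$$d:=\frac1{\beta+\varepsilon_\lambda}-\frac\eta{2\rho}>0.$$

At a critical point, the bound on $\rho_b$ forces every batch gradient to vanish. Summing (1) and using $L^*\le M\le L$ gives

$$\sum_t\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{\lambda}{\eta d}(L_0-L^*).\tag{5}$$

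**A cycle for small $\alpha/\beta$.** Fix a smooth even function $w$ with $w(0)=0$ and $0\le w''\le1/8$, where $w''$ is supported in $[-1,1]$ and $k:=w'(1)>0$. For $\tau\in(0,1/2)$ and large $A$, set

$$L(x,y)=\frac{x^2}2+w(x)\,\zeta\Big(\frac{\tau x}A\Big)\zeta\Big(\frac{2y}{\tau A}\Big)+y\,\zeta\Big(\frac y{\tau A}\Big)\zeta\Big(\frac xA\Big).$$

This loss is bounded below. Put $e=w''(x)\zeta(2y/(\tau A))$. Since $|w'|\le k$, differentiation gives

$$|L_{xx}-1-e|\le C\tau/A,\qquad |L_{xy}|,\ |L_{yy}|\le C_\tau/A.$$

Where $e\ne0$, we have $|x|\le1$ and $|y|\le\tau A$. There $|L_x|\le9/8$ and $L_y=1+O(1/(\tau A))$, so $u_2^2\ge1/4$ for large $A$. Thus $e\le u_2^2/2$ at every noncritical point, and

$$u^\top Hu\le1-\frac{u_2^2}2+\frac{C\tau}A+\frac{3C_\tau|u_2|}A\le1+\frac{C\tau}A+\frac{9C_\tau^2}{2A^2}.$$

Fix $\tau$ with $C\tau\le k/8$. For all large $A$ we have $L_{xx}\ge0$, and hence $L\in\mathcal F(\alpha,\beta)$ with $\alpha=2C_\tau/A$ and $\beta=1+k/(4A)$.

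At $(\pm2A,0)$ the gradient is $\pm(2A+k,0)$. These two points form a GD cycle when

$$\frac2\eta=1+\frac k{2A}=\beta+c_1\alpha,\qquad c_1=\frac k{8C_\tau}.$$

Varying $A$ and rescaling proves $2/\eta^*\ge\beta+c_1\alpha$ for $0<\alpha/\beta\le r_0$, where $r_0$ is absolute. A quadratic covers $\alpha=0$.

**A cycle for large $\alpha/\beta$.** Take a smooth diffeomorphism of the plane that is the identity outside a closed disc $\Omega$ and, near $(\pm1,0)$, is the rotation by $\pm\pi/2$ about that point. Let $h$ be its second coordinate. Then $\|\nabla h\|$ is bounded above and away from zero, and $h=y$ outside $\Omega$. Also $h(\pm1,0)=0$ and $\nabla h(\pm1,0)=(\pm1,0)$.

Choose a smooth, increasing, concave function $\varphi$, affine near $\pm\infty$, with $\varphi'(r)=e^{-Kr}$ on $h(\Omega)$. The IAS of $L=\varphi\circ h$ is

$$\varphi'(h)\,u^\top\nabla^2h\,u+\varphi''(h)\|\nabla h\|^2.$$

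For a large fixed $K$ this is nonpositive everywhere. Moreover $H\succeq-C_0I$ for an absolute constant $C_0$.

Given any $\beta'>0$, modify $\varphi$ far to the left, keeping $0\le\varphi''\le\beta'$ there, so that it becomes constant near $-\infty$. In the modified region $L=\varphi(y)$. Now $L\in\mathcal F(C_0,\beta')$, and $(\pm1,0)$ is a cycle at $\eta=2$. Rescaling gives $2/\eta^*\ge\alpha/C_0$ for all $\alpha,\beta>0$.

**Combining the cycles.** The function $f(r)=2/\eta^*(r,1)$ is nondecreasing. We have shown that $f(r)\ge\max\{1+c_1\min(r,r_0),\,r/C_0\}$. The right side is at least $1+c_0r$ for a small absolute $c_0>0$. ∎

### B.3 PROOF OF THEOREM 3

Rescale to $\beta=1$, so that $\eta=s$. For the upper bound we follow a path along which the *gradient* moves in a straight line.

**Lemma 8.** *Let $L\in\mathcal F(0,1)$ have gradients $p,q$ at $\theta,\theta'$, and put $p_r=p+r(q-p)$. Then*

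$$L(\theta')-L(\theta)\le\langle q,\theta'-\theta\rangle-J(p,q),\qquad J(p,q)=\int_0^1(1-r)\frac{\langle p_r,q-p\rangle^2}{\|p_r\|^2}\,dr,$$

*where the integrand is taken to be zero when $p_r=0$.*

*Proof.* The gradient of $L^\epsilon=L+\frac\epsilon2\|\cdot\|^2$ is a $C^1$ diffeomorphism of $\mathbb R^m$. Put $v=\nabla L^\epsilon(\theta')-\nabla L^\epsilon(\theta)$, and define $x_r$ by $\nabla L^\epsilon(x_r)=\nabla L^\epsilon(\theta)+rv$. Then $\dot x_r=(H+\epsilon I)^{-1}v$, so $\langle v,\dot x_r\rangle\ge0$, and

$$L^\epsilon(\theta')-L^\epsilon(\theta)=\langle\nabla L^\epsilon(\theta'),\theta'-\theta\rangle-\int_0^1(1-r)\langle v,\dot x_r\rangle\,dr.$$

Strong convexity gives

$$\epsilon\|x_r-\theta\|^2\le r\langle v,x_r-\theta\rangle\le\langle v,\theta'-\theta\rangle.$$

Hence $\epsilon x_r\to0$ and $\nabla L(x_r)\to p_r$ as $\epsilon\to0$. For the gradient direction $u$ of $L$ at $x_r$, Cauchy–Schwarz yields

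$$\langle u,v\rangle^2\le u^\top(H+\epsilon I)u\cdot v^\top(H+\epsilon I)^{-1}v\le(1+\epsilon)\langle v,\dot x_r\rangle.$$

Let $\epsilon\to0$ and apply Fatou's lemma. ∎

The matching examples come from the following construction.

**Lemma 9.** *Let $\tau,\epsilon\in(0,1]$ and $K\ge C_\tau/\epsilon$, for a suitable $C_\tau$. Define $f$ by $f(0)=0$ and $f'(x)=(1+\epsilon)x-\arctan x$. There is a smooth strongly convex function $F$ on $\mathbb R^2$ with*

$$F(p)=f(p_1)+\frac K2p_2^2\qquad\text{for }|p_1|\le1/\epsilon,\ \ p_2\ge1+\tau,$$

*whose convex conjugate $L$ belongs to $\mathcal F(0,1)$ and has $L^*=0$.*

*Proof.* Put $w(x)=\zeta(x/R)\int_0^x\arctan y\,dy$, where $R$ is a large absolute multiple of $1/\epsilon$. Then

$$w''\le\frac1{1+x^2}+\frac\epsilon2,\qquad |w'|\le C,\qquad |w|\le C/\epsilon.$$

Let $\chi$ increase smoothly from $0$ on $(-\infty,1]$ to $1$ on $[1+\tau,\infty)$. Set

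$$F(p)=\frac{1+\epsilon}2p_1^2-\chi(p_2)w(p_1)+\frac K2p_2^2.$$

For $u=p/\|p\|$, let $P=\nabla^2F-uu^\top$. Where $\chi>0$, we have $u_2^2\ge1/(1+p_1^2)$. Therefore, at every $p\neq0$,

$$P_{11}=\epsilon+u_2^2-\chi w''\ge\epsilon/2,\qquad |P_{12}|=O_\tau(1),\qquad P_{22}\ge K-O_\tau(1/\epsilon).$$

Thus $P\succeq\frac\epsilon4I$ if $C_\tau$ is large, and $F$ is strongly convex. Its conjugate is smooth, with $\nabla L=(\nabla F)^{-1}$, $H=(\nabla^2F)^{-1}$ and $L^*=-F(0)=0$. Finally, $H^{-1}\succeq uu^\top$ implies $u^\top Hu\le1$. ∎

At the point with gradient $(0,2)$, this loss has sharpness at least $1/\epsilon$.

**Proof of (2).** Lemma 8 bounds the change in the loss by $-s\langle p,q\rangle-J(p,q)$. After division by $\|p\|^2$, this expression is continuous in $q$ and invariant under common isometries and scalings. It therefore suffices to bound it for linearly independent vectors in the plane, normalized as $p=(-a,1)$ and $q=(c,1)$ with $a+c>0$. For these vectors $J(p,q)=D(a,c)$. This gives the upper bound $\Phi(s)$.

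Conversely, fix $a,c$ with $a+c>0$, and use Lemma 9 with small $\epsilon$. Put $h=1+\tau$, $p=h(-a,1)$, $q=h(c,1)$ and $\theta=\nabla F(p)$. We have $L(\theta)=\langle p,\theta\rangle-F(p)$ and $L(\theta-sp)\ge\langle q,\theta-sp\rangle-F(q)$. Hence

$$L(\theta-sp)-L(\theta)\ge sh^2(ac-1)-D(ha,hc)-\frac\epsilon2h^2(a+c)^2.$$

Divide by $\|p\|^2$ and let $\epsilon,\tau\to0$.

**Proof of (i).** With $y=a(a+c)/(1+a^2)$,

$$\Phi(s)+s=\sup_{a+c>0}\Big[sy-\frac{D(a,c)}{1+a^2}\Big].$$

The bracket is nonpositive for $a\le0$. For $a>0$ we claim that

$$(1+a^2)D(a,c)\ge\int_{-a}^c(c-x)\min(x^2,a^2)\,dx\ge\frac{a^2(a+c)^2}6.$$

The first inequality holds pointwise under the integral. In the second, the difference of the two sides equals $(c^2-a^2)^2/12$ for $|c|\le a$. It vanishes with its derivative at $c=a$ and is convex for $c\ge a$. This proves the claim.

The bracket is therefore at most $sy-y^2/6\le\frac32s^2$, which is the stated inequality. For sharpness, take $a=c=\sqrt{3s/2}$. Then $D\le\frac23a^4$, so $\Phi(s)+s\ge\frac32s^2/(1+\frac32s)$. Let $s\to0$.

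**Proof of (ii).** Since $D\ge0$, we have $\Phi(s)\le0$ exactly when $s\le\kappa$. Integration gives

$$D(a,c)=\frac{(a+c)^2}2-c(\arctan a+\arctan c)+\frac12\log\frac{1+c^2}{1+a^2}.$$

At $(a,c)=(1.37,2.17)$, we have $D<2.097$ and $ac-1=1.9729$. Hence $\kappa<1.063$.

To prove $\kappa\ge1$, we show that $G=D-ac+1$, extended to $\mathbb R^2$ by this formula, is positive. It is coercive and invariant under $(a,c)\mapsto(-a,-c)$, and

$$\partial_aG=\frac{a^3-c}{1+a^2},\qquad \partial_cG=c-\arctan a-\arctan c.$$

So it has a minimizer with $c=a^3\ge0$ and $c-\arctan c-\arctan c^{1/3}=0$. The last expression increases for $c\ge1$ and exceeds $0.02$ at $c=1.27^3$. Thus $a<1.27$. The minimum value is

$$1+\frac{a^2-a^6}2+\frac12\log(1-a^2+a^4).$$

This is at least $1+\frac12\log\frac34>0$ for $a\le1$. It decreases for $a\ge1$ and exceeds $0.05$ at $a=1.27$. ∎

**Remark.** Apply Lemma 8 in both orders and add the results. Since $\int_0^1\langle p_r,q-p\rangle^2dr\ge\|q-p\|^4/12$, every $L\in\mathcal F(0,\beta)$ satisfies

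$$\|p-q\|^3\le12\beta\max(\|p\|,\|q\|)^2\,\|\theta-\theta'\|.$$

The gradient is thus locally $\frac13$-Hölder with a dimension-free constant. This is the exponent of Aronsson's infinity-harmonic function $|x|^{4/3}-|y|^{4/3}$.

### B.4 PROOFS OF THEOREMS 4 AND 5

**The bounds (3) and (4), and Theorem 5(i).** Summability of the squared gradients is (5). Now let $\alpha=0$ and $s=\eta\beta/\rho<2$, with $\rho=1$ for GD.

Gradient flow exists for all time, since convexity makes its speed nonincreasing. Along it, $\frac d{dt}\|\nabla L\|^2\ge-2\beta\|\nabla L\|^2$. Integrating the resulting decrease of the loss gives

$$\|\nabla L\|^2\le2\beta(L-L^*).\tag{6}$$

Hence $\sqrt{L-L^*}$ is $\sqrt{\beta/2}$-Lipschitz. Comparing $\theta$ with $z(\theta)$ and applying Cauchy–Schwarz yields

$$L-L^*\le(1+\lambda\beta)(M-L^*).$$

Choose $\lambda\beta=s/(2-s)$. The bracket in (1) is then nonpositive, so $\mathbb EM(\theta_t)$ is nonincreasing. Since $M\le L$ and $1+\lambda\beta=2/(2-s)$, we obtain (3).

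Put $Q_t=\langle\nabla L(\theta_t),\theta_t-\theta^*\rangle\ge L_t-L^*$. We have

$$\mathbb E_\xi\|\theta_{t+1}-\theta^*\|^2=\|\theta_t-\theta^*\|^2-2\eta Q_t+\eta^2\operatorname{tr}(S_b).\tag{7}$$

Lemma 7 for the full batch, with $z=\theta^*$, gives $\|\nabla L(\theta_t)\|^2\le\beta Q_t$. So $\eta\operatorname{tr}(S_b)\le sQ_t$, and summing (7) gives

$$\sum_t(\mathbb EL_t-L^*)\le\frac{\|\theta_0-\theta^*\|^2}{\eta(2-s)}.$$

Averaging (3), with $t=T$, over $t_0=0,\dots,T$ proves (4).

**Optimality of (3).** Let $\beta=1$ and $\eta=2-\delta$. If $\delta>1/100$, the choice $t=t_0$ suffices. Otherwise use Lemma 9 with $\tau=1$, $\epsilon=\delta$ and $K=C/\delta$, where $C\ge1$. Start from the point with gradient $(1,4)$.

Define $a_0=1$ and $f'(a_{t+1})=\eta a_t-f'(a_t)$. Since $\theta=\nabla F(\nabla L(\theta))$, the GD gradients are

$$\nabla L(\theta_t)=\big((-1)^ta_t,\ 4(1-\eta/K)^t\big)$$

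as long as these vectors lie in the region $|p_1|\le1/\delta$, $p_2\ge2$. While $1\le a_t\le1/(6\delta)$,

$$f'(a_{t+1})-f'(a_t)=2\arctan a_t-3\delta a_t\in[1.07,\pi].$$

On $[1,\infty)$ we have $\frac12\le f''\le1.01$, so $1\le a_{t+1}-a_t\le2\pi$.

Let $T$ be the first time with $a_T>1/(6\delta)$. Then $T\le1/(6\delta)$, $a_T\le1/\delta$ and $4(1-\eta/K)^T\ge2$. The formula for the gradients therefore holds through time $T$. By (6), $L_T\ge1/(72\delta^2)$. On the other hand, $L_0=f'(1)-f(1)+8K=O(1/\delta)$. Thus $L_T/L_0=\Omega(1/\delta)$.

**Theorem 5(ii).** Put $\delta=2-\eta\beta$ and $N_*^2=\operatorname{tr}(S_b(\theta^*))$. Lemma 7 for batch size $b$, followed by Cauchy–Schwarz, gives

$$\eta\operatorname{tr}(S_b)\le\big(\sqrt\eta N_*+\sqrt{\eta\beta Q_t}\big)^2\le\Big(\frac\delta2+\eta\beta\Big)\Big(\frac{2\eta N_*^2}\delta+Q_t\Big)\le\frac{4\eta N_*^2}\delta+\Big(2-\frac\delta2\Big)Q_t.$$

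Insert this into (7) and sum over $t<T$. ∎

### B.5 PROOF OF THEOREM 6

**(i)** Rescale so that $\eta_0<2$ and $\eta>2\rho$. Identify the plane with $\mathbb C$. Put $\sigma=\sqrt{1/\rho-1}$ and $\omega=1-\eta+i\eta\sigma$. Then $|\omega|^2=1-2\eta+\eta^2/\rho>1$, so $Z=\{\omega^j\bar\omega^k:j,k\ge0\}$ is locally finite. Choose disjoint discs of radii $r_z\le1/2$ centered at the points $z\in Z$.

Choose a smooth function $\phi$ on $[0,\infty)$ with $0\le\phi''\le2/\eta_0$, equal to $0$ near $0$ and to $r^2/2$ on a neighborhood of $[1,\infty)$. It exists because $2/\eta_0>1$: let $\phi'$ first lag behind $r$ and then exceed it, with equal areas. Define $L(x)=|x|^2/2$ outside the discs. In the disc centered at $z$, define

$$L(x)=\tfrac12|z|^2+\langle z,x-z\rangle+r_z^2\,\phi(|x-z|/r_z).$$

Then $L$ is smooth, $0\preceq H\preceq(2/\eta_0)I$, and $L$ is affine with gradient $z$ near each $z\in Z$.

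Let $W$ be a sum of smooth bumps, one supported in each affine neighborhood, with $\nabla W(z)=i\sigma z$ and $|\nabla W|\le\sigma|z|$ there. To obtain them, center any bump at a point where its gradient is largest, then rotate and scale it.

Set $\ell_\pm=L\pm W$. Then $\operatorname{tr}(S_1)=|\nabla L|^2+|\nabla W|^2\le|\nabla L|^2/\rho$. Since $H=0$ on the support of $W$, we have $\operatorname{tr}(HS_1)=\operatorname{tr}(HS_n)$, and so $\mathbb U_{\eta_0}$ is empty. Starting from $1$, each SGD step multiplies the iterate by $\omega$ or $\bar\omega$. Hence $L_t=|\omega|^{2t}/2\to\infty$.

**(ii)** Rescale so that $2/\eta_0=64$. Put $\sigma=\max(1,3/\eta)$, $K=\sigma\sqrt n$ and $R=\eta K-1\ge2\sqrt n$, with $n$ large. Let $n-1$ samples have derivative $g_0$, and let one sample have derivative $g_1$.

Both functions vanish at $0$. On $[0,R]$ they are constant except for the rises in the table below. Each rise is an affine copy of a fixed smooth monotone unit step that is flat at both ends and has slope at most $2$. Extend the functions by $g_j(Rx)=Rg_j(x)$ for $x\ge1$, and then by oddness. The sample losses are smooth, convex and minimized at $0$.

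For $x>0$ we have $L'\ge g_0/2$, and therefore

$$\frac{\operatorname{tr}(HS_1)}{\operatorname{tr}(S_n)}\le4L''\Big(1+\frac{g_1^2}{ng_0^2}\Big).\tag{8}$$

| Interval | Rise | Bound on (8) |
|---|---|---|
| $[0,1/2]$ | $g_0:0\to1$ | $16$ |
| $[1/2,1]$ | $g_1:0\to K$ | $16(1+\sigma^2)K/n$ |
| $[R/4,R/2]$ | $g_0:1\to\sigma$ | $32(1+\sigma^2)\sigma/R$ |
| $[R/2,3R/4]$ | $g_0:\sigma\to R$ | $64$ |
| $[3R/4,R]$ | $g_1:K\to KR$ | $32(1+\sigma^2)K/n$ |

The right side of (8) vanishes outside the rises, and it is invariant under $x\mapsto Rx$ for $x\ge1$. For large $n$, every entry of the last column is at most $64$. Thus $\mathbb U_{\eta_0}$ is empty.

Start from $1$. Drawing the exceptional sample sends $\pm R^t$ to $\mp R^{t+1}$. On $[3R^t/4,R^t]$ we have $L'\ge R^t/2$, so $L(\pm R^t)-L^*\ge R^{2t}/8$. The path that always draws the exceptional sample therefore gives

$$\mathbb EL_t-L^*\ge\frac18\Big(\frac{R^2}n\Big)^t\ge\frac{4^t}8.\qquad∎$$
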